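# One macroscopic signal determines the surface carrying a randomly connected neuronal network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider noisy firing-rate neurons scattered on a closed connected Riemannian surface. Their random weights have a distance-dependent mean, and their delays are the distance plus a positive synaptic delay. All cells receive a common white noise, which is not observed and may be arbitrarily weak. We prove that, in the large-network limit, one infinitely long recording of the mean potential almost surely determines the surface up to isometry. It also determines the cell density, the mean weight profile, the synaptic delay, the time constant and the effective sigmoid. We assume a positive continuous density, a smooth nowhere vanishing profile, and known saturation levels $S_-\le0\le S_+$. The smooth metric and the topology are arbitrary, except that we exclude tori and Klein bottles whose universal cover has a continuous symmetry preserving the density. The result concerns uniqueness and gives no recording time.

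## Introduction

An electrode placed over a cortical area returns one function of time, in which the positions of the cells have been averaged out. Quiñinao and Touboul [1] studied networks whose connections and delays both depend on distance. Their limit equation involves the architecture only through the averaged law of one weight and one delay. In their perspectives, they ask whether macroscopic regimes carry information about the underlying microscopic configuration.

We read this as an inverse problem for their firing-rate model, placed on a curved sheet. The averaged equation suggests that one can recover at most a weighted histogram of distances. We show that the mean potential in fact determines the whole sheet, including its topology, its metric and the distribution of its cells. No stimulus is chosen or recorded, and the initial state is unknown. On a topological sphere, the usual model of a cortical hemisphere, the conclusion holds for every smooth metric.

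Earlier reconstruction results for networks use richer data. Potthast and beim Graben [2] recover neural field kernels from spatially resolved activity. Kiran and Pereira [3] reconstruct finite networks from several weighted means, using initial conditions attached to individual nodes. Fefferman [4] recovers a generic finite feedforward network from its input–output map. For the wave equation, passive imaging determines a manifold from observations on an open set [5]. Two recent preprints are close in spirit, and recover geometry from a scalar process [6] and from a strongly struck drum [7]. They work with heat operators, which do not appear in our dynamics.

Our proof has two parts. We first show that the signal determines the weighted joint law of the distances along every finite tree of random cells. Expanding the nonlinear response gives only sums over trees, because all cells broadcast at once and their delayed messages overlap. The main step separates these sums: interactions between nearly coincident cells leave an identifiable singularity, which lets us use the synaptic delay as a memory.

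We then show that these tree statistics determine the surface. They refine the distance distributions of Mémoli and Needham [8], who obtained characterizations of spheres, and they correspond to colour refinement [9]. Colour refinement determines finite subsets of the plane [10], but not of three-dimensional space [11]. To our knowledge, both parts are new.

Section 1 introduces the model, Section 2 states the results, and Section 3 gives applications. The proofs are in Section 4 and the limitations are discussed in Section 5. The Appendix derives the limit equation.

## 1 Setting of the problem

Fix numbers $S_-\le0\le S_+$ with $S_-<S_+$. They are the only parameters assumed known. We make the following assumptions.

- **(H1)** $(M,g)$ is a smooth connected compact Riemannian surface without boundary, with distance $d$. The measure $\mu=p\,\mathrm{vol}$ is a probability, with $p$ continuous and positive.
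- **(H2)** The profile $\kappa:[0,\infty)\to\mathbb R$ is smooth and nowhere zero. The synaptic delay $\tau_s$ is positive.
- **(H3)** The function $S$ is Lipschitz and nondecreasing, with limits $S_\pm$ at $\pm\infty$. The constants $\theta,\lambda,\sigma$ are positive.

The positions $x_1,\dots,x_N$ are independent with law $\mu$. Given the positions, the weights $w_{ij}$ are independent and uniformly bounded, with means $\kappa(d(x_i,x_j))$. The delays are $\tau_{ij}=\tau_s+d(x_i,x_j)$, so length is measured by conduction time. The potentials satisfy

$$
dX^i_t=\Big(-\frac{X^i_t}{\theta}+\frac1N\sum_{j=1}^Nw_{ij}S(X^j_{t-\tau_{ij}})\Big)dt+\lambda\,dW^i_t+\sigma\,dB_t. \tag{1.1}
$$

The Brownian motions $B,W^1,W^2,\dots$ are independent of each other and of the positions and weights. This is the firing-rate network of [1], with white noise as external input.

Let $O^i$ be the stationary solution of $dO^i=-O^i\,dt/\theta+\lambda\,dW^i$. For $t\le0$ we set $X^i_t=u_0(x_i,t)+O^i_t$, where the history $u_0$ is deterministic, bounded and continuous. The effective sigmoid
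$$\Phi(z)=\mathbb E\,S(z+O^1_0)$$
is smooth and nondecreasing, with bounded derivatives and limits $S_\pm$. The limit equation is

$$
du(x,t)=\Big(-\frac{u(x,t)}\theta+\int_M\kappa(d(x,y))\,\Phi\big(u(y,t-\tau_s-d(x,y))\big)\mu(dy)\Big)dt+\sigma\,dB_t, \tag{1.2}
$$

with history $u_0$. Solving on successive intervals of length $\tau_s$ gives a unique solution for every continuous path $B$, depending continuously on $B$. The observed signal is
$$Y_t=\int_Mu(x,t)\,\mu(dx),\qquad t\ge0.$$

A *model* is a tuple $\mathfrak a=(M,g,p,\kappa,\tau_s,\theta,\Phi)$ arising from (H1)–(H3). Tildes denote the objects of a second model. Two models are *isomorphic* if they have the same $\tau_s,\theta,\Phi$, some isometry $M\to\tilde M$ carries $p$ to $\tilde p$, and $\kappa=\tilde\kappa$ on $[0,\operatorname{diam}M]$.

Our last assumption is empty when the Euler characteristic of $M$ is nonzero.

- **(H4)** If $M$ is a torus or a Klein bottle, its universal cover has no nonzero Killing field whose flow preserves the lift of $p$.

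## 2 Main results

The relation between the network and the signal is standard.

**Proposition 1.** *Assume (H1)–(H3) and let $Y^N=N^{-1}\sum_iX^i$. For every $T>0$,*
$$\mathbb E\sup_{0\le t\le T}|Y^N_t-Y_t|\le C_TN^{-1/2},$$
*where the expectation includes the positions and weights.*

### 2.1 Identification from one recording

**Theorem 2.** *One can attach to each model $\mathfrak a$ a set $E_{\mathfrak a}\subset C([0,\infty))$ with the following properties.*

1. *For every history and every $\sigma>0$, the signal of $\mathfrak a$ belongs to $E_{\mathfrak a}$ almost surely.*
2. *If $\mathfrak a$ satisfies (H4) and $E_{\mathfrak a}\cap E_{\tilde{\mathfrak a}}\ne\emptyset$, then $\tilde{\mathfrak a}$ is isomorphic to $\mathfrak a$.*

Thus almost every path of a model satisfying (H4) identifies it among all models at once. The competing model need not satisfy (H4) or have the same topology.

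### 2.2 Tree statistics and rigidity

Two models are *tree equivalent* if, for every finite tree with vertex set $V$ and edge set $\mathcal E$, and all bounded Borel functions $h_{ij}$,

$$
\int_{M^V}\prod_{ij\in\mathcal E}(\kappa h_{ij})(d(x_i,x_j))\,d\mu^{\otimes V}
=\int_{\tilde M^V}\prod_{ij\in\mathcal E}(\tilde\kappa h_{ij})(\tilde d(x_i,x_j))\,d\tilde\mu^{\otimes V}. \tag{2.1}
$$

Theorem 2 is the combination of the next two results.

**Theorem 3.** *There are sets $E_{\mathfrak a}$ with property 1 of Theorem 2 such that any two models whose sets intersect have the same $\tau_s,\theta,\Phi$ and are tree equivalent.*

**Theorem 4.** *If two models are tree equivalent and the first satisfies (H4), then an isometry $M\to\tilde M$ carries $p$ to $\tilde p$, and $\kappa=\tilde\kappa$ on $[0,\operatorname{diam}M]$.*

For $\kappa=\tilde\kappa=1$, Theorem 4 is purely geometric. Under (H1) and (H4), the joint laws of distances along trees determine a surface with its measure.

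## 3 Application: small-world networks on a cortical sheet

In the small-world model of [1], a connection of weight $J\ne0$ is present with probability $e^{-\beta d}$, so that $\kappa(r)=Je^{-\beta r}$. On a topological sphere, Theorem 2 recovers the metric and the density together with $J$, $\beta$ and $\tau_s$. In particular, the effects of the size of the area and of the connection range can be told apart.

The theorem also has a consequence for finite networks observed for a finite time.

**Corollary 5.** *Consider two families of networks (1.1) whose models are not isomorphic, one of them satisfying (H4). For every $\varepsilon>0$ there are $T$, $N_0$ and a test based on $(Y^N_t)_{t\le T}$ that distinguishes the families, with both error probabilities below $\varepsilon$, for all $N\ge N_0$.*

Averaging the law of weights and delays, as in [1], replaces (1.2) by

$$
dU_t=\Big(-\frac{U_t}\theta+\iint\kappa(d(x,y))\,\Phi(U_{t-\tau_s-d(x,y)})\,\mu(dx)\mu(dy)\Big)dt+\sigma\,dB_t. \tag{3.1}
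$$

For spatially constant histories, this is exact if the law of $d(x,\cdot)$ under $\mu$ does not depend on $x$. That is the translation-invariant case of [1]. The condition is also necessary, so the annealed reduction proposed there for position-dependent laws is not exact in our setting.

**Corollary 6.** *Assume (H1)–(H3). If the law of $d(x,\cdot)$ under $\mu$ depends on $x$, then the laws of $Y$ and $U$ on $C([0,\infty))$ are mutually singular.*

## 4 Proofs

Geodesic polar coordinates and compactness give the following fact, used throughout.

**(V)** The law of $d(x,\cdot)$ under $\mu$ has a density bounded uniformly in $x$.

A bar denotes the average in $x$ under $\mu$. We set $q=\kappa(0)p$ and

$$
k(r,s)=\kappa(r)e^{-(s-\tau_s-r)/\theta}\mathbf 1_{\{s>\tau_s+r\}},\qquad
\mathcal KF(x,t)=\int_{\mathbb R}\int_Mk(d(x,y),t-s)F(y,s)\,\mu(dy)\,ds.
$$

For continuous $f_1,f_2$, the area of small geodesic discs gives

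$$
\iint f_1(x)\,k(d(x,y),s)\,f_2(y)\,\mu(dx)\mu(dy)=\pi(s-\tau_s)_+^2\Big(\int f_1f_2\,q\,d\mu+o(1)\Big) \tag{4.1}
$$

as $s\to\tau_s$. Sections 4.1–4.4 prove Theorem 3, and Sections 4.5–4.8 prove Theorem 4.

### 4.1 Reading the response from the signal

Let $v=\mathcal K\Phi(u)$. The map $(r,t)\mapsto k(r,t-\cdot)$ is Lipschitz into $L^1(\mathbb R)$ for bounded $r$, so $v$ is bounded and Lipschitz on $M\times\mathbb R$. Let $dA=-A\,dt/\theta+\sigma\,dB$ with $A_0=0$. For $t\ge0$,
$$u(x,t)=v(x,t)+A_t+e^{-t/\theta}(u-v)(x,0).$$
Writing $D_hF(t)=F(t+h)-e^{-h/\theta}F(t)$, we obtain

$$
u(x,t)=Y_t+v(x,t)-\bar v(t)+O(e^{-t/\theta}),\qquad D_hY=D_h\bar v+D_hA. \tag{4.2}
$$

A *pattern* is a pair $(\eta,m)$, where $\eta$ is a polynomial with rational coefficients and $m\ge1$ is an integer. A time $T\ge2m$ is a *match* if
$$|Y_{T+s}-\eta(s)|\le1/m\qquad\text{for all }s\in[-m,0].$$
Let $T_1$ be the first match, and $T_{j+1}$ the first match at or after $T_j+1$. These times depend only on $Y$.

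Define $E_{\mathfrak a}$ as the set of signals produced by $\mathfrak a$ from some history, some $\sigma>0$ and some continuous path $B$ such that, for every pattern and every rational $h\in(0,1]$,

$$
\text{all }T_j\text{ are finite}\qquad\text{and}\qquad\frac1n\sum_{j=1}^nD_hA(T_j)\longrightarrow0. \tag{4.3}
$$

We check that (4.3) holds almost surely. The drift of $Y$ is $-Y/\theta$ plus a bounded adapted term. By Girsanov's theorem and the full support of the Ornstein–Uhlenbeck process, for $t\ge m$ the conditional probability of a match at $t+m+1$ is bounded below on $\{|Y_t|\le R\}$. Since $Y-A$ is bounded, for large $R$ this last event occurs for infinitely many $t\in(m+1)\mathbb N$. The conditional Borel–Cantelli lemma shows that all $T_j$ are finite.

By the strong Markov property of $B$, the variables $D_hA(T_j)$ are independent centred Gaussians with a common variance. The law of large numbers gives (4.3), as there are only countably many conditions.

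A *probe* is a finite family $(\chi_j,a_j)$, with $a_j\in\mathbb R$ and with continuous compactly supported functions of time $\chi_j\ge0$ satisfying $\sum_j\chi_j\le1$. Its *response* is $\bar w$, where

$$
w=\mathcal K\Big[\sum_j\chi_j\,\Phi(a_j+w)\Big]. \tag{4.4}
$$

This equation has a unique solution by steps, and the solution vanishes in the distant past.

**Lemma 7.** *If $E_{\mathfrak a}\cap E_{\tilde{\mathfrak a}}\ne\emptyset$, then $\theta=\tilde\theta$ and every probe has the same response in both models.*

*Proof.* Fix $Y$ in the intersection. Subtract the two versions of the second identity in (4.2), and average over the matches of a constant pattern $\eta$. This bounds $(e^{-h/\theta}-e^{-h/\tilde\theta})\eta$ independently of $\eta$. Hence $\theta=\tilde\theta$. It follows that, for every pattern, the averages of $D_h\bar v(T_j)-D_h\bar{\tilde v}(T_j)$ tend to zero.

We now use rapidly oscillating patterns, as in the dither method of control theory [12]. Fix a probe and a bounded continuous function $\zeta(t)$. Choose $\alpha\in[0,1]$ with $\alpha S_-+(1-\alpha)S_+=0$.

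Divide $[-m,m]$ into intervals of length $1/m$. On the interval starting at $t$, let a step function take the value $a_j+\zeta(t)$ for a fraction $\chi_j(t)$ of the time. Divide the remaining time between the values $-m$ and $m$, in proportions $\alpha$ and $1-\alpha$. Choose a rational polynomial $\eta_m$ within $1/m$ of this step function outside a subset of $[-m,m]$ of measure $1/m$. For every continuous function $z$,

$$
\Phi(\eta_m+z)\rightharpoonup\sum_j\chi_j\,\Phi(a_j+\zeta+z)\quad\text{weak-}*\text{ in }L^\infty(\mathbb R). \tag{4.5}
$$

The same polynomials work for $\tilde\Phi$, which has the same limits at infinity.

Let $T^{(m)}$ be any match of $(\eta_m,m)$. By the Arzelà–Ascoli theorem, the sequence $v(\cdot,T^{(m)}+\cdot)$ is relatively compact for locally uniform convergence. For $t\le\tau_s$, the value $\mathcal KF(\cdot,t)$ involves only times $s\le0$. By (4.2) and (4.5), every limit therefore satisfies

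$$
w=\mathcal K\Big[\sum_j\chi_j\,\Phi(a_j+\zeta+w-\bar w)\Big] \tag{4.6}
$$

for $t\le\tau_s$. This equation also has a unique solution by steps. Thus, for $h\le\tau_s$, we have $D_h\bar v(T^{(m)})\to D_h\bar w(0)$, uniformly in the choice of matches.

Fix a positive rational $h\le\min(1,\tau_s,\tilde\tau_s)$. We conclude that $D_h\bar w(0)$ is the same in both models. Translating the probe and $\zeta$ gives equality of $D_h\bar w(t)$ for all $t$. Both means vanish in the distant past, so the solutions of (4.6) in the two models have the same mean.

Finally, take for $\zeta$ the response of the probe in the first model. In that model, the solution of (4.4) also solves (4.6). The solution of (4.6) in the second model therefore has mean $\zeta$, and hence solves (4.4) in the second model. ∎

Until the end of Section 4.4, we assume the conclusion of Lemma 7.

### 4.2 Expansion in trees

We use higher-order linearization, a standard tool in nonlinear inverse problems [13]. Replace $\chi_j$ by $\varepsilon_j\chi_j$ in (4.4), for $j=1,\dots,n$. On any half-line $(-\infty,T]$ the solution is obtained in finitely many steps, so it is smooth in $\varepsilon$. It vanishes at $\varepsilon=0$.

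For nonempty $I\subset\{1,\dots,n\}$, let $w_I$ be its mixed derivative in $(\varepsilon_j)_{j\in I}$ at zero. The chain rule gives

$$
w_I=\sum_{j\in I}\ \sum_{\mathcal P\text{ partition of }I\setminus\{j\}}\Phi^{(|\mathcal P|)}(a_j)\,\mathcal K\Big[\chi_j\prod_{I'\in\mathcal P}w_{I'}\Big]. \tag{4.7}
$$

The responses agree for small $\varepsilon_j\ge0$, so the means $\bar w_I$ agree in the two models.

For $n=1$, this says that $\Phi(a)\iint k(d(x,y),s)\,\mu(dx)\mu(dy)$ is the same in both models. Letting $a\to\pm\infty$ shows that the double integrals agree. Hence $\tau_s=\tilde\tau_s$ by (4.1), and $\Phi=\tilde\Phi$.

To organize the higher orders, define a *gate* to be a finite, possibly empty, list of *slots*, each carrying a nonnegative integer *lag*. Its *depth* is its largest lag, or zero if it has no slot.

Consider gates $G_1,\dots,G_n$, of depths $e_1,\dots,e_n$, with $n-1$ slots in total. Add a root $0$ with one slot of lag zero. A *wiring* $W$ plugs each gate into a slot, one gate per slot, so as to form a tree rooted at $0$. Write $j^-$ for the parent of $j$ and $\ell_j$ for the lag of the slot occupied by $j$. With $t_0=0$ and $r_j=d(x_j,x_{j^-})$, put

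$$
Z_W(t_1,\dots,t_n)=\int_{M^{n+1}}\prod_{j=1}^nq(x_j)^{e_j}\,k\big(r_j,\ t_{j^-}-\ell_j\tau_s-t_j\big)\,d\mu^{\otimes(n+1)},\qquad Z=\sum_WZ_W. \tag{4.8}
$$

These functions are integrable on $\mathbb R^n$, and they are continuous by (V).

**Lemma 8.** *If all lags are zero, then $Z=\tilde Z$.*

*Proof.* Let $Z_c$ denote $Z$ when gate $j$ has $c_j$ slots, all of lag zero. Iterating (4.7) gives

$$
\bar w_{\{1,\dots,n\}}(0)=\sum_{c_1+\dots+c_n=n-1}\ \prod_j\frac{\Phi^{(c_j)}(a_j)}{c_j!}\int Z_c(t)\prod_j\chi_j(t_j)\,dt.
$$

The functions $\Phi,\Phi',\Phi'',\dots$ are linearly independent. Indeed, a linear relation would give a nonzero polynomial whose product with the Fourier transform of $\Phi'$ vanishes. That transform is continuous and equals $S_+-S_-\ne0$ at zero, so this is impossible.

Varying the $a_j$ therefore separates the different $c$. Varying the $\chi_j$ then gives $Z_c=\tilde Z_c$. ∎

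### 4.3 The synaptic delay as a memory

A slot with positive lag receives a message and holds it for later use. The network has no such operation, but its effect can be extracted from the data.

**Lemma 9.** *For every list of gates, $Z=\tilde Z$.*

*Proof.* We argue by induction on the sum of the depths, starting from Lemma 8. Consider a list $(G,G_3,\dots,G_n)$ in which $G$ has positive depth, and call its amplitude $Z^*$. Split $G$ into two gates:

- $G_1$ has the zero-lag slots of $G$ and one more slot of lag zero. Let $c\ge1$ be its number of slots.
- $G_2$ has the other slots of $G$, with their lags lowered by one.

The induction hypothesis applies to $(G_1,G_2,G_3,\dots,G_n)$, whose amplitude we call $Z$.

Let $\hat Z_W(\omega)=\int Z_W(t)e^{i\omega\cdot t}dt$. Let $\omega^W_j$ be the sum of the frequencies in the subtree rooted at $j$. Integration in the variables $t_{j^-}-t_j$ gives

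$$
\hat Z_W(\omega)=\int\prod_jq(x_j)^{e_j}\,\frac{\kappa(r_j)\,e^{-i\omega_j^W((\ell_j+1)\tau_s+r_j)}}{\theta^{-1}+i\omega_j^W}\,d\mu^{\otimes(n+1)}. \tag{4.9}
$$

Fix a real vector $\omega$ with $\omega_2=0$. Let $z_W(s)$ be the density of the image of $Z_W(t)e^{i\omega\cdot t}dt$ under $t\mapsto t_1-t_2$. Then $\sum_Wz_W$ is the same in both models, and
$$
\int z_W(s)e^{-i\Omega s}ds=\hat Z_W(\omega_1-\Omega,\Omega,\omega_3,\dots,\omega_n).
$$
We examine $z_W$ near $s=\tau_s$. There are three kinds of wiring.

*Gate 1 is a child of gate 2.* Then $z_W(s)=0$ for $s>0$.

*Gates 1 and 2 are not adjacent.* The frequency of an edge depends on $\Omega$ exactly when that edge lies on the path from 1 to 2. It then equals $\pm\Omega$ plus a constant. The path has two distinct end edges. Call their frequencies $\xi_1,\xi_2$, and set
$$H_\xi f(x)=\int\kappa(d(x,y))e^{-i\xi d(x,y)}f(y)\,\mu(dy).$$
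For bounded $f$, (V) and Plancherel's theorem give $\sup_x\int|H_\xi f(x)|^2d\xi<\infty$.

Delete the two end edges. In the components containing 1 and 2, integrate over all positions other than $x_1,x_2$. This gives bounded functions $f_1(x_1),f_2(x_2)$ that do not depend on $\Omega$. Next integrate over $x_1,x_2$, and bound all remaining factors by constants. The Cauchy–Schwarz inequality yields

$$
\Big|\int z_W(s)e^{-i\Omega s}ds\Big|\le\frac{C}{1+\Omega^2}\,\|H_{\xi_1}f_1\|_{L^2(\mu)}\|H_{\xi_2}f_2\|_{L^2(\mu)}.
$$

The product of the two norms is integrable in $\Omega$. Hence $z_W$ is of class $C^2$.

*Gate 2 is a child of gate 1.* Integrating on both sides of this edge gives continuous functions $f_1,f_2$ such that
$$z_W(s)=e^{-i\omega_2^Ws}\iint f_1(x)\,k(d(x,y),s)\,f_2(y)\,\mu(dx)\mu(dy).$$
By (4.1),
$$
z_W(s)=\pi(s-\tau_s)_+^2\Big(e^{-i\omega^W_2\tau_s}\int f_1f_2\,q\,d\mu+o(1)\Big).
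$$

In the last integral the positions of gates 1 and 2 coincide, and there is one more factor $q$. Since $\omega_2=0$, the frequency $\omega_2^W$ is the sum of the $\omega_j^W$ over the children $j$ of gate 2. The exponential therefore raises each of their lags by one.

By (4.9), the leading term in parentheses is exactly the Fourier amplitude of the contracted wiring, in which $G$ replaces $G_1,G_2$. Each wiring of $(G,G_3,\dots,G_n)$ arises $c$ times, according to the slot of $G_1$ occupied by gate 2.

Summing the three kinds, we find near $\tau_s$ that
$$
\sum_Wz_W(s)=R(s)+\pi c\,(s-\tau_s)_+^2\big(\hat Z^*(\omega_1,\omega_3,\dots,\omega_n)+o(1)\big),\qquad R\in C^2.
$$
The values for $s<\tau_s$ determine the second-order Taylor polynomial of $R$ at $\tau_s$. The values for $s>\tau_s$ then determine $\hat Z^*$. Thus $Z^*$ is the same in both models. ∎

### 4.4 Isolating one tree

We choose the lags so that messages are sent one at a time.

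Take a tree with at least one edge and root it at a leaf $0$. Number its other vertices $1,\dots,n$ so that $j^-<j$, where $j^-$ now denotes the parent in this fixed tree. Let $m$ be a large integer. Give gate $i\ge1$ one slot for each of its children $j$, with lag $(j-i)m$, and call it slot $j$. The slot of the root is slot 1.

The product of the depth factors in (4.8) is then $\Xi^m$, where $\Xi$ is a monomial in $q(x_1),\dots,q(x_n)$ that does not depend on $m$.

Let $D$ exceed both diameters, and take $R_1,\dots,R_n\in[0,D]$. Put
$$s_0=0,\qquad s_j=s_{j^-}+\tau_s+R_j,\qquad t_j=-(j-1)m\tau_s-s_j\quad(j\ge1).$$
If gate $i$ is plugged into slot $j$, the time argument of the corresponding factor $k$ is
$$(i-j)m\tau_s+s_i-s_{j^-}.$$

When $m\tau_s>n(\tau_s+D)$, this is negative for $i<j$. A contributing wiring must therefore fill each slot $j$ with a gate $i\ge j$. The only such bijection is the identity. Hence

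$$
Z(t)=\int\Xi^m\prod_j\kappa(r_j)\,e^{(r_j-R_j)/\theta}\mathbf 1_{\{r_j<R_j\}}\,d\mu^{\otimes(n+1)}. \tag{4.10}
$$

By Lemma 9, this is the same in both models for all $m\ge m_0$, where $m_0$ does not depend on the $R_j$.

The ranges of $\Xi$ and $\tilde\Xi$ lie in a compact subset of $\mathbb R\setminus\{0\}$. On that set, polynomials divisible by $z^{m_0}$ approximate $1$ uniformly. We may therefore remove $\Xi^m$ from (4.10). Varying the $R_j$ shows that the image of $\prod_j\kappa(r_j)\,d\mu^{\otimes(n+1)}$ under $(r_1,\dots,r_n)$ is the same in both models. This is (2.1), and Theorem 3 is proved. ∎

### 4.5 Colours

Assume now that the models are tree equivalent. We work on $X=M\sqcup\tilde M$, where $d,\kappa,\mu,q$ denote the objects of the relevant component. The following construction adapts the link between trees and colour refinement [9], and the link between algebras stable under the Laplacian and equidistant partitions [14].

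For bounded Borel $h$, define
$$K_hf(x)=\int(\kappa h)(d(x,y))f(y)\,\mu(dy),$$
integrating over the component of $x$. This operator preserves $C(X)$, by (V) and approximation of $h$ in $L^1$.

Let $\mathcal A$ be the smallest closed unital subalgebra of $C(X)$ stable under all $K_h$. It is the closed linear span of the tree integrals with one vertex left free. Thus (2.1) gives
$$\int_Mf\,d\mu=\int_{\tilde M}f\,d\tilde\mu\qquad(f\in\mathcal A). \tag{4.11}$$

Two points have the same *colour* if every function of $\mathcal A$ agrees on them. By the Stone–Weierstrass theorem, $\mathcal A$ consists of all continuous functions that depend only on colour. Every colour occurs on both surfaces. Otherwise, a nonzero nonnegative function of $\mathcal A$ would vanish on one of them, contradicting (4.11).

We have $q=\lim_{\varepsilon\to0}K_{\mathbf 1_{[0,\varepsilon]}}1/(\pi\varepsilon^2)$, so $q$ and $1/q$ belong to $\mathcal A$. Put $b=\kappa/\kappa(0)>0$. Applying $K_h$ to $f/q$ shows that, for $f\in\mathcal A$,

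$$
\int(bh)(d(x,y))f(y)\,\mathrm{vol}(dy)\quad\text{depends only on the colour of }x. \tag{4.12}
$$

Hence the image of $b(d(x,y))\,\mathrm{vol}(dy)$ under $y\mapsto(d(x,y),\text{colour of }y)$ depends only on the colour of $x$. Its support is the range of this map. We obtain a lifting property.

**(L)** If $x,\hat x$ have the same colour and $y$ lies on the surface of $x$, there is $\hat y$ on the surface of $\hat x$, with the colour of $y$, such that $d(\hat x,\hat y)=d(x,y)$.

In particular, the distance to a colour class depends only on colour.

Let $\mathcal A^\infty$ consist of the smooth functions in $\mathcal A$. It is dense in $\mathcal A$: use (4.12) with normalized smooth functions $h\ge0$ supported in $(\varepsilon/2,\varepsilon)$. If $f\in\mathcal A$ is smooth near $x$, normal coordinates give

$$
\int_{d(x,y)<\varepsilon}b(d(x,y))\,(f(y)-f(x))\,\mathrm{vol}(dy)=\frac\pi8\varepsilon^4\Delta f(x)+o(\varepsilon^4). \tag{4.13}
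$$

Thus $\mathcal A^\infty$ is stable under $\Delta$, and hence under $(f_1,f_2)\mapsto\langle\nabla f_1,\nabla f_2\rangle$.

To prove Theorem 4, it suffices to construct a colour-preserving isometry $M\to\tilde M$. Such a map preserves $q$, hence $\kappa(0)=\int q\,d\mathrm{vol}$, and hence $p$. Then (4.12), at an endpoint of a diameter, gives $b=\tilde b$ on $[0,\operatorname{diam}M]$.

We distinguish three cases, according to the largest dimension of the spaces $\{df(x):f\in\mathcal A^\infty\}$.

### 4.6 Rank two

Suppose that $F=(f_1,f_2)$, with $f_i\in\mathcal A^\infty$, has rank two somewhere. Its Gram matrix depends only on colour. Call a colour *regular* if this matrix is invertible. A regular colour class is discrete and compact, hence finite.

Choose $x_0\in M$ and $\tilde x_0\in\tilde M$ of the same regular colour. The map $F$ is a chart on small discs $U,\tilde U$ of equal radius around them. By (L), these discs carry the same colours. Thus
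$$\psi=(F|_{\tilde U})^{-1}\circ F:U\to\tilde U$$
is a colour-preserving diffeomorphism. It is an isometry because the Gram matrices agree.

**Step 1: every colour class is finite.** Let $P$ be the class of $x_0$, and let $y\notin P$. Take a shortest geodesic from $P$ to $y$, starting at $x\in P$. Choose $z\ne x$ on it, of regular colour, with $d(x,z)$ below both injectivity radii.

If $\hat y$ has the colour of $y$, two applications of (L) give points $\hat z,\hat x$ with the colours of $z,x$ and
$$d(\hat y,\hat z)=d(y,z),\qquad d(\hat z,\hat x)=d(z,x).$$
These lengths add up to the distance from $\hat y$ to $P$. The broken geodesic through $\hat x,\hat z,\hat y$ is therefore minimizing, hence unbroken. So $\hat y$ is determined by $(\hat x,\hat z)$, for which there are finitely many choices.

**Step 2: matching distance functions.** We recall standard facts about the distance to a finite set, away from that set [15, 16]. It is locally semiconcave. Its superdifferential is the convex hull of the negatives of the unit initial velocities of the shortest geodesics to the set. Where that geodesic is unique, the function is strictly differentiable.

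There are two consequences on a surface.

- (a) Only countably many points have three or more shortest geodesics to a given finite set. At such points the superdifferential has nonempty interior. After subtracting a quadratic function in a chart, the distance is concave, and superdifferentials at distinct points have disjoint interiors.
- (b) The distance functions of two distinct points cannot agree on an open set. At a point of differentiability, the value and the gradient determine the endpoint of the geodesic.

Fix a colour, with points $y_i\in M$ and $\tilde y_j\in\tilde M$. On $U$, set $\rho_i=d(\cdot,y_i)$ and $\tilde\rho_j=\tilde d(\psi(\cdot),\tilde y_j)$. By (L),
$$\{\rho_i(x)\}_i=\{\tilde\rho_j(x)\}_j\qquad\text{for every }x\in U.$$

Identify $\tilde U$ with $U$ through $\psi$. Remove the points of this colour. Remove also all points having three or more shortest geodesics to some subset of the class, on either surface. By (a), we have removed a countable set, so the remainder $U'$ is connected and dense.

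Fix $x\in U'$ and a value $r$ in the common set above. At most two of the $\rho_i$ equal $r$ at $x$. If there are two, they are strictly differentiable at $x$, with distinct gradients. The same holds for the $\tilde\rho_j$. Near $x$, these two subfamilies take the same sets of values, so by (b) they have the same size.

If this size is one, the two functions agree near $x$. If it is two, call the functions $\rho_1,\rho_2$ and $\tilde\rho_1,\tilde\rho_2$. In a small coordinate rectangle, $\{\rho_1=\rho_2\}$ is a Lipschitz graph with two complementary components. On each component, $\tilde\rho_1$ equals one of $\rho_1,\rho_2$. Hence $\tilde\rho_1$ is one of
$$\rho_1,\qquad\rho_2,\qquad\min(\rho_1,\rho_2),\qquad\max(\rho_1,\rho_2).$$
Differentiability at $x$ excludes the last two. The function $\tilde\rho_2$ is then the remaining one of $\rho_1,\rho_2$.

Each $\rho_i$ thus agrees with some $\tilde\rho_j$ near every point of $U'$. By (b), the index $j$ is unique and locally constant. It is therefore constant, and $\rho_i=\tilde\rho_j$ on $U$.

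By symmetry and (b), we obtain a colour-preserving bijection $\Psi:M\to\tilde M$ characterized by
$$\tilde d(\psi(x),\Psi(y))=d(x,y)\qquad(x\in U,\ y\in M). \tag{4.14}$$
Its graph is closed, so it is continuous.

**Step 3: $\Psi$ is an isometry.** This is the usual argument for distance functions known on an open set, as in [5]. Fix $y_0$. Choose $x\in U\setminus\{y_0\}$ outside the cut locus of $y_0$, with $\psi(x)$ outside the cut locus of $\Psi(y_0)$. Such points form an open dense subset of $U$.

Differentiating the square of (4.14) in $x$ gives
$$\Psi=\exp_{\psi(x)}\circ\,d\psi_x\circ\exp_x^{-1}\qquad\text{near }y_0.$$
So $\Psi$ is a local diffeomorphism. Differentiating (4.14) in $y$ and varying $x$ shows that $d\Psi_{y_0}^*$ preserves the norm on an arc of unit covectors. A quadratic form is determined by its values on such an arc. Hence $\Psi$ is an isometry.

### 4.7 Rank one

Suppose that the largest rank is one. Choose $f\in\mathcal A^\infty$ and $x_0$ with $df(x_0)\ne0$. Let $P\subset X$ be the colour class of $x_0$.

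The gradient of $f$ does not vanish on $P$. Near each point of $P$, every element of $\mathcal A^\infty$ is a function of $f$. Thus $P$ is locally a regular level curve of $f$, and is a finite union of circles. Set
$$\gamma_x(t)=\exp_x\big(t\,\nabla f/|\nabla f|\big)\quad(x\in P),\qquad\delta=d(\cdot,P)\in\mathcal A.$$

**Step 1: both surfaces are made of the same cylinders.** Suppose that $t>0$ and $\delta(\gamma_x(t))=t$. Let $\hat x\in P$, and take $\varepsilon\in(0,t)$ small.

Use (L) to lift $\gamma_x(\varepsilon)$ to a point $\hat z$ at distance $\varepsilon$ from $\hat x$. Since $\delta(\hat z)=\varepsilon$ and $f(\hat z)>f(x_0)$, we have $\hat z=\gamma_{\hat x}(\varepsilon)$. Next lift $\gamma_x(t)$ to a point $\hat y$ at distance $t-\varepsilon$ from $\hat z$. Since $\delta(\hat y)=t$, the resulting path is unbroken, so $\hat y=\gamma_{\hat x}(t)$. Negative times are treated in the same way.

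The cut times $T_+,T_->0$ on the two sides of $P$ are therefore independent of $x$. For $t\in[-T_-,T_+]$, the colour of $\gamma_x(t)$ depends only on $t$. The map
$$\Gamma:P\times[-T_-,T_+]\to X,\qquad\Gamma(x,t)=\gamma_x(t),$$
is onto. It maps the interior diffeomorphically onto the complement of the image of the boundary.

With $x$ denoting arclength on $P$, the metric is $dt^2+\varphi(x,t)^2dx^2$, where $\varphi(x,0)=1$ and $\partial_t\log\varphi=\Delta t$. Apply (4.13) to $\delta=|t|$ at interior points with $t\ne0$. It shows that $\Delta t$ depends only on $t$. So $\varphi=\varphi(t)$ is the same function on all cylinders of both surfaces. It extends to the endpoints as a solution of the Jacobi equation.

**Step 2: the ends.** Let $T$ be an endpoint of $[-T_-,T_+]$.

If $\varphi(T)=0$, each boundary circle at $T$ collapses to a point, which we call a pole. The map from that circle to the unit directions at the pole is a local diffeomorphism, because $\varphi'(T)\ne0$. It is injective because $\Gamma$ is injective in the interior. Thus the cylinder fills a punctured neighbourhood of the pole, and its circle in $P$ has length $2\pi/|\varphi'(T)|$.

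If $\varphi(T)>0$, then $\Gamma$ extends to a local diffeomorphism near each boundary point at $T$. Each boundary preimage of a point $y$ supplies a half-neighbourhood of $y$. These half-neighbourhoods have disjoint interiors and cover a neighbourhood of $y$, so there are exactly two. The noncollapsed boundary circles are therefore glued by an involution without fixed points, which is locally an isometry.

**Step 3: conclusion.** Suppose that neither end collapses. The circles then define a line field on $M$, so $M$ is a torus or a Klein bottle. Across each seam, Fermi coordinates again put the metric in the form $dt^2+\hat\varphi(t)^2dx^2$, with $p$ a function of $t$. Near every point, the Killing fields tangent to the circles are the constant multiples of $\partial_x$. They continue to a nonzero Killing field on the universal cover, whose flow preserves $p$. This contradicts (H4).

Hence at least one end collapses. All cylinders, on both surfaces, are then copies of one disc of revolution, with the same colours. If the other end also collapses, connectedness shows that $M$ and $\tilde M$ are the same coloured sphere.

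Otherwise, connectedness leaves two possibilities for each surface:

- two discs glued by an isometry of their boundaries;
- one disc with antipodal boundary points identified.

Every isometry of the boundary extends to the disc and preserves its colours. Each possibility therefore gives a single coloured surface.

A pole is isolated in its colour class, since it is a strict local maximum of $\delta$. By (L), every point of that class is isolated, so the class consists of the poles. A pole has another point of its colour on its surface in the first possibility, and none in the second. By (L), the two surfaces are of the same type. This gives the required isometry.

### 4.8 Rank zero

In this case there is only one colour, so $p$ and $\tilde p$ are constant. Let $L_x(r)$ be the density of the image of $\mathrm{vol}$ under $d(x,\cdot)$. By (4.12), the function $bL_x$ is independent of $x\in X$. On each surface, the area of a ball therefore depends only on its radius. The expansion for small radii shows that each surface has constant curvature. Their diameters agree by (L).

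Neither curvature is negative. On a hyperbolic surface, the areas of the balls centred at $x$ determine the injectivity radius at $x$, which would thus be constant. But its minimum is attained only on the finitely many shortest closed geodesics.

By (H4), $M$ is not flat. It is a round sphere or a round projective plane, so $L_x$ is smooth on $[0,\operatorname{diam}M]$ for $x\in M$. Since $b$ and $\tilde b$ are smooth and positive, the same holds for $x\in\tilde M$.

This rules out a flat $\tilde M$. Indeed, let $r_0<\operatorname{diam}\tilde M$ be the distance from the centre of a Dirichlet polygon to its boundary. Just beyond $r_0$ we would have $L_x(r)=2\pi r-2nr\arccos(r_0/r)$ for some $n\ge1$, which has infinite slope at $r_0$.

Both surfaces are therefore round. The limit of $L_x$ at the diameter is zero for a sphere and positive for a projective plane. They are thus of the same type and diameter, hence isometric. Theorems 4 and 2 are proved. ∎

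### 4.9 Proofs of the corollaries

The signal is a continuous function of $B$, and (4.3) holds almost surely. By inner regularity of Wiener measure, $E_{\mathfrak a}$ contains compact sets of probability arbitrarily close to one. Disjoint sets $E_{\mathfrak a}$ therefore give mutually singular laws.

*Proof of Corollary 5.* Choose compact subsets of $E_{\mathfrak a}$ and $E_{\tilde{\mathfrak a}}$, each of probability greater than $1-\varepsilon/2$ under its own model. They are disjoint by Theorem 2. By compactness, their restrictions to some interval $[0,T]$ are at positive uniform distance. The test selects the set nearer to the recording, and Proposition 1 bounds its errors. ∎

*Proof of Corollary 6.* Put $k_1(x,s)=\int k(d(x,y),s)\,\mu(dy)$. Equation (3.1) is a field equation on a single point, with kernel $\bar k_1$. The construction of $E_{\mathfrak a}$ and the proofs of Lemmas 7 and 8 apply to it unchanged.

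If the laws of $Y$ and $U$ were not singular, the two sets would intersect. Apply Lemma 8 to two gates, one with a single slot and one with none. There is only one wiring. At $t_1=-s$ and $t_2=-2s$ we get
$$\int k_1(x,s)^2\,\mu(dx)=\bar k_1(s)^2.$$
Thus $k_1(x,s)$ is independent of $x$ for every $s$. Since $\kappa$ never vanishes, the law of $d(x,\cdot)$ is independent of $x$, contrary to the assumption. ∎

## 5 Discussion

### 5.1 Where the information comes from

The common noise makes the signal eventually approximate every pattern, and so replaces a designed experiment. Some such forcing is needed: if $\sigma=0$, $\Phi(0)=0$ and $u_0=0$, every surface produces the zero signal.

Saturation lets suitable patterns erase the unknown past. The nonlinearity of $\Phi$ produces branching trees, and the synaptic delay allows them to be separated.

### 5.2 Limitations

The proof uses rare excursions of the signal. It gives neither a practical algorithm nor a stability estimate, and the constants in Corollary 5 depend on the pair being tested.

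The limit equation contains $S$ and $\lambda$ only through $\Phi$, and the weights only through $\kappa$. No further information about them can be recovered from $Y$.

### 5.3 Perspectives

We do not know whether (H4) is necessary. Theorem 3 does not use it, so the remaining question is geometric: whether tree statistics determine how the cylinders of Section 4.7 are glued. Surfaces with boundary, several populations and excitable neurons are also left open.

## Appendix: the mean-field limit

We prove Proposition 1 by the classical coupling method [17], also used in [1]. Let $\hat X^i_t=u(x_i,t)+O^i_t$, and set

$$
R^i_t=\frac1N\sum_jw_{ij}S(\hat X^j_{t-\tau_{ij}})-\int\kappa(d(x_i,y))\,\Phi\big(u(y,t-\tau_s-d(x_i,y))\big)\mu(dy).
$$

Given $B$ and $x_i$, the summands with $j\ne i$ are independent and bounded, and their mean is the integral. Hence $\mathbb E|R^i_t|\le CN^{-1/2}$.

The noises cancel in $X^i-\hat X^i$. The quantity $e(t)=\max_i\mathbb E\sup_{s\le t}|X^i_s-\hat X^i_s|$ therefore satisfies
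$$e(t)\le C\int_0^te(s)\,ds+CtN^{-1/2}.$$
Gronwall's lemma gives $e(T)\le C_TN^{-1/2}$.

The process $N^{-1}\sum_iO^i$ has the law of $N^{-1/2}O^1$. Finally, given $B$, the functions $u(x_i,t)-Y_t$ are independent and centred, with uniformly bounded initial values and time derivatives. The variance bound, applied to those initial values and derivatives, shows that the expected supremum of their average on $[0,T]$ is at most $C_TN^{-1/2}$. Adding the three estimates proves the proposition. ∎
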